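\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\detN}{\det_{1\le j,k\le N}}
\newcommand{\detM}{\det_{1\le j,k\le N-1}}

\begin{document}
\title{Unitary group integrals of Fisher-Hartwig and Ingham-Siegel type without character expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the determinantal formulae of Akemann, Ayg\"un and W\"urfel for one- and two-matrix integrals over $U(N)$ with external matrices. It uses no characters, dimension formulae or sums over partitions. For non-negative integer exponents, a substitution reduces both Fisher-Hartwig integrals to Andr\'eief's identity and a single orbital integral, which we evaluate by induction on $N$. Arbitrary complex exponents follow by interpolation when the external matrices have norm less than one. The Ingham-Siegel integrals are a limiting case, in which the norm bound is needed only for the matrices inside the determinant. For the Fisher-Hartwig integrals we also allow norm equal to one, provided that the exponents satisfy $\Re(\alpha+\beta)>-1$ and the integral converges absolutely. An example shows that this condition on the exponents alone is not sufficient.
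\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}\label{intro}

Haar averages over $U(N)$ that contain fixed external matrices serve as partition functions in gauge theory and give moments of characteristic polynomials in random matrix theory, see e.g.\ \cite{SW,FK}. If the external matrices are multiples of the identity, Weyl's integration formula and Andr\'eief's identity turn a factorising integrand into a determinant in one step. For general external matrices the eigenvectors enter, and the customary remedy is to expand in characters.

Akemann, Ayg\"un and W\"urfel \cite{AAW} evaluated four such integrals in this way. Their proof uses Weyl's character formula, Schur orthogonality, Balantekin's expansion \cite{Bal}, three formulae for the dimension of a representation, and the Cauchy--Binet identity for infinite sums, with a separate computation for each integral. The same integrals occur earlier in work of Orlov \cite[Theorem 3 and (69), (71), (72)]{Orlov}, as hypergeometric series of matrix argument. His derivation is the shortest that we know. It rests on the orthogonality relations for Schur functions, the Cauchy--Littlewood identity, the hook-content formula, and determinantal representations \cite[(34), (35)]{Orlov} of the resulting series, which are quoted from earlier work. Both proofs thus pass through a sum over partitions, whose coefficients have to be evaluated and then resummed.

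Here we show that this detour can be avoided. The four formulae come down to two polynomial identities, and these follow from one application of Weyl's and Andr\'eief's formulae, just as without external matrices. The only additional ingredient is one orbital integral, for which we give a short proof by induction.

We write $dU$ for the Haar probability measure on $U(N)$, $\|\cdot\|$ for the operator norm, and
\begin{equation}
\Delta_N(x):=\detN\big[x_k^{N-j}\big]=\prod_{j<k}(x_j-x_k).
\end{equation}
With $(a)_m=a(a+1)\cdots(a+m-1)$, the functions of Kummer and Gau{\ss} are
\begin{equation}
{}_1F_1(b;c;z)=\sum_{m\ge0}\frac{(b)_m}{(c)_m}\frac{z^m}{m!},\qquad
{}_2F_1(a,b;c;z)=\sum_{m\ge0}\frac{(a)_m(b)_m}{(c)_m}\frac{z^m}{m!}.
\end{equation}
We also need the polynomial $b_N$ and the rational function $g_N$ given by
\begin{equation}
b_N(\alpha):=\prod_{m=0}^{N-1}\binom{\alpha+N-1}{m},\qquad
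g_N(\alpha):=\prod_{j=1}^N\frac{(j-1)!^2\,\Gamma(\alpha+N-j+1)}{\Gamma(\alpha+N)}
=\frac{\prod_{j=1}^N(j-1)!}{b_N(\alpha)}.
\label{bg}
\end{equation}
For $\|M\|\le1$ the power $\det[1+M]^\alpha$ is the product of the principal values $(1+\lambda)^\alpha$ over the eigenvalues $\lambda$ of $M$.

Throughout, $A,B,C,D$ are complex $N\times N$ matrices, not necessarily invertible. The eigenvalues of $AD$ are $x_1,\dots,x_N$ and those of $BC$ are $y_1,\dots,y_N$; in \cite{AAW} they are called $\mu_j^2$ and $\nu_j^2$. For the one-matrix integrals all hypotheses are to be read with $B=C=1$. At coinciding eigenvalues and at the poles of $g_N$, the right-hand sides are understood as limits.

\begin{theorem}[Fisher-Hartwig Integrals]\label{ThmFH}
Assume one of the following:
\begin{itemize}
\item[(i)] $\alpha$ and $\beta$ are non-negative integers, and the matrices are arbitrary;
\item[(ii)] $\|A\|\|B\|<1$ and $\|C\|\|D\|<1$, and $\alpha,\beta\in\mathbb C$ are arbitrary;
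\item[(iii)] $\|A\|\|B\|\le1$, $\|C\|\|D\|\le1$, $\Re(\alpha+\beta)>-1$, and the integral in question converges absolutely.
\end{itemize}
Then, with $\beta_j=\beta+j-1$,
\begin{equation}
\int dU\,\det[1+AU]^\alpha\det[1+U^\dagger D]^\beta
=\frac{\detN\big[{}_2F_1(-\alpha-j+1,-\beta_j;N-j+1;x_k)\,x_k^{N-j}\big]}{\Delta_N(x)},
\label{1FH}
\end{equation}
and
\begin{multline}
\int dU\!\int dV\,\det[1+AUBV]^\alpha\det[1+V^\dagger CU^\dagger D]^\beta\\
=\frac{g_N(\alpha)g_N(\beta)}{\prod_{j=1}^N(j-1)!^2}\,
\frac{\detN\big[{}_2F_1(-\alpha-N+1,-\beta-N+1;1;x_jy_k)\big]}{\Delta_N(x)\Delta_N(y)}.
\label{2FH}
\end{multline}
Formula \eqref{1FH} also holds with $\beta_j=\beta$ for all $j$. In (iii), absolute convergence follows from the other assumptions if $\Re\alpha,\Re\beta>-1$, or if $D=A^\dagger$ and $C=B^\dagger$.
\end{theorem}

These are the identities of \cite[Theorem 1.3]{AAW}, and (ii) contains the case stated there in which all four norms are less than one. For the remaining matrices, \cite{AAW} asks only for $\Re(\alpha+\beta)>-1$. Read literally as a sufficient condition, that clause is false. Take $N=1$, $\alpha=-1$, $\beta=1$ and $D=1/4$. The integrand in \eqref{1FH} is then $(1+\bar u/4)/(1+Au)$ with $|u|=1$, and the right-hand side is $1-A/4$. For $A=1$ the integrand is not integrable. For $A=2$ its Laurent series contains only negative powers of $u$, so the integral is $0$ instead of $1/2$. Cases (i) and (iii) are our corrected form of the clause. For norms at most one, (iii) covers every instance of it in which the integral exists in the sense of Lebesgue.

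\begin{theorem}[Ingham-Siegel Integrals]\label{ThmIS}
Let $\|C\|\|D\|<1$, and let $A$, $B$ and $\alpha\in\mathbb C$ be arbitrary. Then
\begin{equation}
\int dU\,\det[1+U^\dagger D]^\alpha\, e^{\Tr(AU)}
=\frac{\detN\big[{}_1F_1(-\alpha;N-j+1;-x_k)\,x_k^{N-j}\big]}{\Delta_N(x)},
\label{1IS}
\end{equation}
and
\begin{equation}
\int dU\!\int dV\,\det[1+V^\dagger CU^\dagger D]^\alpha\, e^{\Tr(AUBV)}
=g_N(\alpha)\frac{\detN\big[{}_1F_1(-\alpha-N+1;1;-x_jy_k)\big]}{\Delta_N(x)\Delta_N(y)}.
\label{2IS}
\end{equation}
\end{theorem}

This contains \cite[Theorem 1.1]{AAW}, where $\|C\|,\|D\|<1$ is assumed.

The individual tools in our proof are known. The orbital integral, Proposition~\ref{PropGR} below, is due to Gross and Richards \cite[(3.21)]{GR}, who used spherical series; see also Khatri \cite{Khatri}. Kieburg, Kuijlaars and Stivigny \cite[Section 3]{KKS} derived it, up to its constant, from the Harish-Chandra--Itzykson--Zuber (HCIZ) integral and the Hermitian Ingham-Siegel integral. Their argument joins two orbital integrals by Andr\'eief's identity, as we do in Section~\ref{proofFH}. A related reduction of convolutions on $U(N)$ to convolutions on the circle is obtained with characters in \cite{KLZF}. The eigenvalue density behind Lemma~\ref{LemCorner} is Baryshnikov's \cite{Bar}, and we derive it by the usual change of variables, cf.\ \cite{And} and \cite[Section 2.1]{FZ}. Induction over corners is a known route to the HCIZ integral \cite{Sha,Far}, and the shift to $x_N=0$ is used for that integral in \cite[Section 4.3]{BE}. Our counterpart of this shift, \eqref{shift}, is a case of the translation formula in \cite[Proposition 2.2]{DL}. Our contribution is to combine these steps into a direct proof of Theorems~\ref{ThmFH} and~\ref{ThmIS}. None of the results cited in this paragraph is assumed.

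Section~\ref{orbital} evaluates the orbital integral. Section~\ref{proofs} proves cases (i) and (ii) of Theorem~\ref{ThmFH} and then Theorem~\ref{ThmIS}, and Section~\ref{concl} concludes. The passage to the boundary case (iii), which does not depend on how (ii) was obtained, is in Appendix~\ref{appA}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Gross-Richards Integral Revisited}\label{orbital}

Two remarks on polynomials will let us choose the external matrices conveniently. First, an antisymmetric polynomial in the eigenvalues of a matrix, divided by their Vandermonde determinant, is a symmetric polynomial and hence a polynomial in the matrix entries. Second, a polynomial $P$ in the entries that vanishes on all positive definite matrices, or on all unitary matrices, is zero. Indeed, the entire function $P(e^M)$ then vanishes on the Hermitian or on the anti-Hermitian matrices, and each of these spaces is a real form of $\mathbb C^{N\times N}$.

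The following lemma provides the step from $N-1$ to $N$. A hat denotes the upper left $(N-1)\times(N-1)$ corner of a matrix.

\begin{lemma}[Corner Average]\label{LemCorner}
Let $N\ge2$ and $Y=\diag(y_1,\dots,y_N)$ with $y_1>\dots>y_N$. For $W\in U(N)$ put $H=WYW^\dagger$, and let $z_1\ge\dots\ge z_{N-1}$ be the eigenvalues of $\hat H$. If $\phi_1,\dots,\phi_N$ are polynomials with $\phi_N=1$, then
\begin{equation}
\int dW\,\frac{\detM[\phi_j'(z_k)]}{\Delta_{N-1}(z)}=(N-1)!\,\frac{\detN[\phi_j(y_k)]}{\Delta_N(y)}.
\label{corner}
\end{equation}
\end{lemma}

\begin{proof}
Put $p_k=|W_{Nk}|^2$. The last row of $W$ is distributed as a normalised complex Gaussian vector. Hence $p$ is distributed as a vector of independent standard exponential variables divided by their sum, that is, uniformly on the simplex $p_k>0$, $\sum_kp_k=1$. By Cramer's rule,
\[
q(t):=\det[t-\hat H]=\det[t-H]\,\big((t-H)^{-1}\big)_{NN}=\sum_{k=1}^Np_k\prod_{l\ne k}(t-y_l).
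\]
By Lagrange interpolation, $p\mapsto q$ is an affine bijection from the hyperplane $\sum_kp_k=1$ onto the real monic polynomials of degree $N-1$. All $p_k$ are positive exactly when $(-1)^{k-1}q(y_k)>0$ for all $k$, that is, when the roots of $q$ lie in the box $y_{k+1}<z_k<y_k$, $k=1,\dots,N-1$. The coefficients of $q$ are therefore uniformly distributed on the image of this box. The map from roots to coefficients has Jacobian $\pm\Delta_{N-1}(z)$,\footnote{The matrix $[(\partial q/\partial z_k)(z_j)]$ is diagonal with determinant $\pm\Delta_{N-1}(z)^2$, and it is the product of a Vandermonde matrix and the Jacobian matrix.} so $z$ has density $\kappa\,\Delta_{N-1}(z)$ on the box, with $\kappa$ depending only on $y$.

Integrating column by column, we find that the left-hand side of \eqref{corner} equals
\[
\kappa\detM\big[\phi_j(y_k)-\phi_j(y_{k+1})\big]=\kappa\detN[\phi_j(y_k)].
\]
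For the last equality, subtract column $k+1$ from column $k$ on the right, for $k=1,\dots,N-1$; the last row becomes $(0,\dots,0,1)$. The choice $\phi_j(z)=z^{N-j}$ gives $(N-1)!=\kappa\,\Delta_N(y)$.
\end{proof}

\begin{proposition}[Gross-Richards Integral]\label{PropGR}
Let $n$ be a non-negative integer, and let $X,Y$ be complex $N\times N$ matrices with eigenvalues $x_j$ and $y_j$. Then
\begin{equation}
\Phi_n(X,Y):=\int dW\,\det[1+XWYW^\dagger]^n
=\frac{\detN\big[(1+x_jy_k)^{n+N-1}\big]}{b_N(n)\,\Delta_N(x)\Delta_N(y)}.
\label{GR}
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $N$, the case $N=1$ being trivial. Both sides are polynomials in the entries and are invariant under unitary conjugation of $X$ and of $Y$. We may therefore take $X$ and $Y$ diagonal, with positive and strictly decreasing entries. Write $H=WYW^\dagger$ and $s=n+N-1$.

We first reduce to $x_N=0$. Put $c=x_N$, $\tilde X=X-c$ and $\tilde Y=Y(1+cY)^{-1}$. Then $1+XH=(1+\tilde XW\tilde YW^\dagger)(1+cH)$, and so
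\begin{equation}
\Phi_n(X,Y)=\det[1+cY]^n\,\Phi_n(\tilde X,\tilde Y).
\label{shift}
\end{equation}
The right-hand side of \eqref{GR} obeys the same rule, because
\[
1+x_jy_k=(1+\tilde x_j\tilde y_k)(1+cy_k),\qquad
\Delta_N(x)=\Delta_N(\tilde x),\qquad
\Delta_N(y)=\det[1+cY]^{N-1}\Delta_N(\tilde y).
\]
The entries of $\tilde X$ and $\tilde Y$ are still strictly decreasing, and $\tilde x_N=0$.

Now let $x_N=0$, so that $\det[1+XH]=\det[1+\hat X\hat H]$. The law of $\hat H$ is invariant under conjugation by $U(N-1)$, whence $\Phi_n(X,Y)=\int dW\,\Phi_n(\hat X,\hat H)$. Put $\phi_j(z)=(1+x_jz)^s$, and note that $\phi_N=1$. Since $\phi_j'(z)=sx_j(1+x_jz)^{s-1}$ and $\Delta_N(x)=x_1\cdots x_{N-1}\Delta_{N-1}(x_1,\dots,x_{N-1})$, the induction hypothesis reads
\[
\Phi_n(\hat X,\hat H)=\frac{1}{s^{N-1}\,b_{N-1}(n)\,\Delta_N(x)}\;\frac{\detM[\phi_j'(z_k)]}{\Delta_{N-1}(z)}.
\]
Lemma~\ref{LemCorner} now gives \eqref{GR}, as $\binom sm=\frac sm\binom{s-1}{m-1}$ implies $b_N(n)=s^{N-1}b_{N-1}(n)/(N-1)!$.
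\end{proof}

Finally we state the two classical facts that we take as given. By Weyl's integration formula \cite{Weyl}, the unordered eigenvalues $t_1,\dots,t_N$ of a Haar distributed $T\in U(N)$ have density $\Delta_N(t)\Delta_N(\bar t)/N!$ with respect to $\prod_ld\sigma(t_l)$, where $\sigma$ is the uniform probability measure on the unit circle. Andr\'eief's identity \cite{An} says that, for continuous functions $f_j$ and $h_k$,
\[
\frac1{N!}\int\prod_{l=1}^Nd\sigma(t_l)\,\det[f_j(t_l)]\det[h_k(t_l)]=\detN\Big[\int d\sigma\,f_jh_k\Big].
\]
For polynomials $\phi_k(t)=\sum_m\phi_{k,m}t^m$ and $\psi_j(t)=\sum_m\psi_{j,m}t^m$ they combine to
\begin{equation}
\int dT\;\frac{\det[\phi_k(t_l)]}{\Delta_N(t)}\;\frac{\det[\psi_j(\bar t_l)]}{\Delta_N(\bar t)}
=\detN\Big[\sum_m\psi_{j,m}\phi_{k,m}\Big].
\label{WA}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Main Results}\label{proofs}

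\subsection{Proof of Theorem~\ref{ThmFH}}\label{proofFH}

\emph{Case (i).} Both sides of \eqref{1FH} and \eqref{2FH} are polynomials in the matrix entries, so we may take $B$ and $D$ unitary. In \eqref{1FH} substitute $U=DT$. In \eqref{2FH} substitute $U=DW$ and then $V=B^\dagger W^\dagger T$, which gives
\[
AUBV=ADT,\qquad V^\dagger CU^\dagger D=T^\dagger WBCW^\dagger.
\]
By invariance of the Haar measure, both integrals take the form $\int dT\,\det[1+ADT]^\alpha\,G(T)$, with
\[
G(T)=\det[1+T^\dagger]^\beta\qquad\text{and}\qquad G(T)=\Phi_\beta(T^\dagger,BC),
\]
respectively. In both cases $G$ is invariant under unitary conjugation. We can thus average the first factor over the conjugates of $T$, and the integral becomes
\begin{equation}
\int dT\;\Phi_\alpha(AD,T)\,G(T).
\label{key}
\end{equation}
This has the form \eqref{WA}. Indeed, by Proposition~\ref{PropGR},
\[
\Phi_\alpha(AD,T)=\frac{1}{b_N(\alpha)\Delta_N(x)}\,\frac{\det[\phi_k(t_l)]}{\Delta_N(t)},\qquad
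\phi_k(t)=(1+x_kt)^{\alpha+N-1},
\]
and the polynomials $\psi_j$ are identified below. The sums in \eqref{WA} will be instances of
\begin{equation}
\sum_{m\ge0}\binom{a}{\ell+m}\binom{b}{m}x^{\ell+m}=\binom a\ell\,x^\ell\,{}_2F_1(\ell-a,-b;\ell+1;x),
\label{sum}
\end{equation}
which holds term by term, since $\binom a{\ell+m}=(-1)^m\binom a\ell\frac{(\ell-a)_m}{(\ell+1)_m}$ and $\binom bm=(-1)^m\frac{(-b)_m}{m!}$.

For the one-matrix integral we have
\[
G(T)=\frac{\det[\psi_j(\bar t_l)]}{\Delta_N(\bar t)},\qquad \psi_j(t)=t^{N-j}(1+t)^{\beta_j}.
\]
This is clear for $\beta_j=\beta$. For $\beta_j=\beta+j-1$ it follows from the homogeneous form of the Vandermonde determinant,
\[
\det\big[t_l^{N-j}(1+t_l)^{j-1}\big]=\prod_{l<m}\big(t_l(1+t_m)-t_m(1+t_l)\big)=\Delta_N(t).
\]
The $(j,k)$ entry in \eqref{WA} is then \eqref{sum} with $a=\alpha+N-1$, $b=\beta_j$, $\ell=N-j$ and $x=x_k$. The row factors $\binom{a}{N-j}$ cancel $b_N(\alpha)$, and we obtain \eqref{1FH}.

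For the two-matrix integral, Proposition~\ref{PropGR} gives
\[
G(T)=\frac{1}{b_N(\beta)\Delta_N(y)}\,\frac{\det[\psi_j(\bar t_l)]}{\Delta_N(\bar t)},\qquad
\psi_j(t)=(1+y_jt)^{\beta+N-1}.
\]
The $(j,k)$ entry is now \eqref{sum} with $a=\alpha+N-1$, $b=\beta+N-1$, $\ell=0$ and $x=x_ky_j$. By \eqref{bg}, the constant $1/(b_N(\alpha)b_N(\beta))$ is the one in \eqref{2FH}.

\medskip\noindent
\emph{Case (ii).} Suppose first that the Vandermonde determinants in the denominator do not vanish and that $\alpha,\beta$ are not poles of $g_N$. Replace $A,D$ by $wA,wD$, so that $x$ becomes $w^2x$, and multiply both sides by $w^{N(N-1)}$. By the norm bounds, both sides are holomorphic in $w$ on a disc about $0$ of radius greater than one. On the left the Taylor coefficients are polynomials in $\alpha$ and $\beta$, because $\det[1+wM]^\alpha=\exp(\alpha\Tr\log(1+wM))$. On the right they are visibly rational in $\alpha$ and $\beta$. By (i) they agree at all pairs of non-negative integers, so they agree identically. Now put $w=1$. The excluded cases follow as limits, since the integrals are continuous in the matrices and entire in $\alpha$ and $\beta$.

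Case (iii) and the convergence criteria are deduced from (ii) in Appendix~\ref{appA}. \qed

\subsection{Proof of Theorem~\ref{ThmIS}}

By continuity we may again assume that the Vandermonde determinants do not vanish. In Theorem~\ref{ThmFH}(ii) take $\beta_j=\beta$, replace $(\alpha,\beta,A)$ by $(n,\alpha,A/n)$, and let the integer $n$ tend to infinity. On the left, $\det[1+M/n]^n\to e^{\Tr M}$ uniformly for bounded $M$. On the right, for fixed integers $\ell\ge0$ and $c\ge1$,
\[
{}_2F_1(-n-\ell,b;c;z/n)\longrightarrow{}_1F_1(b;c;-z),
\]
because $(-n-\ell)_m/n^m$ tends to $(-1)^m$ and has modulus at most $2^m$ for $n\ge\ell$. The denominator is $\Delta_N(x/n)=n^{-N(N-1)/2}\Delta_N(x)$. In \eqref{1FH} this power of $n$ cancels against the factors $(x_k/n)^{N-j}$. In \eqref{2FH} it cancels against $g_N(n)\sim n^{-N(N-1)/2}\prod_j(j-1)!^2$. The limits are \eqref{1IS} and \eqref{2IS}. \qed

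%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Open Questions}\label{concl}

All four formulae come from the single integral \eqref{key}, whose integrand depends only on the eigenvalues of one unitary matrix. The external matrices are therefore no obstacle to Andr\'eief's identity, and Gau{\ss}' function appears as the pairing \eqref{sum} of two binomial expansions. The two equivalent forms of \eqref{1FH} found in \cite{AAW} correspond to two ways of writing the Vandermonde determinant.

We leave two questions. The first is to evaluate the Fisher-Hartwig integrals for general exponents when the singular values of the external matrices lie on both sides of one; the example in Section~\ref{intro} shows that continuation past norm one can give the wrong value. The second concerns the orthogonal and symplectic groups. The shift \eqref{shift} has an analogue there, but the corner density contains powers of $|z_k-y_l|$, and the simple integration in Lemma~\ref{LemCorner} is lost.

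%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{External Matrices of Norm One}\label{appA}

We prove Theorem~\ref{ThmFH}(iii) and the two convergence criteria. Assume $\|A\|\|B\|\le1$, $\|C\|\|D\|\le1$ and $\Re(\alpha+\beta)>-1$. Let $(L,M)$ stand for $(AU,U^\dagger D)$ or for $(AUBV,V^\dagger CU^\dagger D)$, and let $R(r)$ be the right-hand side of \eqref{1FH} or \eqref{2FH} with $x$ replaced by $rx$. By case (ii),
\begin{equation}
Z(r,s):=\int\det[1+rL]^\alpha\det[1+sM]^\beta=R(rs),\qquad 0<r,s<1.
\label{rs}
\end{equation}

\emph{The right-hand side.} The $m$th coefficient of ${}_2F_1(a,b;c;z)$ is $O(m^{\Re(a+b-c)-1})$, locally uniformly in $a$ and $b$. In \eqref{1FH} we have $\Re(c-a-b)=N+\Re(\alpha+\beta_j)>N-1$, and in \eqref{2FH} we have $\Re(c-a-b)=2N-1+\Re(\alpha+\beta)>2N-2$. Hence the series and their derivatives up to order $N-1$, respectively $2N-2$, converge uniformly on the closed unit disc. No higher derivatives occur when l'H\^opital's rule is applied at coinciding eigenvalues. It follows that $R(r)\to R(1)$ as $r\uparrow1$, locally uniformly in $(\alpha,\beta)$ away from the poles of $g_N$. Since $R(r)$ is entire in $(\alpha,\beta)$ for $r<1$, Cauchy's formula extends the convergence to these poles.

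\medskip
\emph{The left-hand side.} The determinants $\det[1+L]$ and $\det[1+M]$ are real-analytic on a connected group and have Haar mean $1$, so they vanish only on a null set. The integrand in \eqref{rs} therefore converges almost everywhere as $r\uparrow1$ or $s\uparrow1$. For $|\lambda|\le1$ and $0<r\le1$ we have $\Re(1+r\lambda)\ge0$ and
\[
|1+\lambda|\le|1+r\lambda|+(1-r)\le2|1+r\lambda|.
\]
By the first fact, $|\det[1+rL]^\alpha|$ and $|\det[1+rL]|^{\Re\alpha}$ differ by a factor of at most $e^{N\pi|\alpha|/2}$. Thus $\det[1+rL]^\alpha$ is uniformly bounded if $\Re\alpha\ge0$. By the second, it is dominated by a constant times $|\det[1+L]^\alpha|$ if $\Re\alpha\le0$. The same holds for the other factor.

Suppose that $Z(1,1)$ converges absolutely. If $\Re\alpha$ and $\Re\beta$ are both non-negative or both non-positive, dominated convergence with $r=s\uparrow1$ gives $Z(1,1)=R(1)$. Otherwise, say $\Re\alpha<0<\Re\beta$. For fixed $r<1$ the integrand is bounded, and $s\uparrow1$ gives $Z(r,1)=R(r)$. Dominated convergence as $r\uparrow1$ then gives $Z(1,1)=R(1)$. This proves (iii).

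\medskip
\emph{Absolute convergence.} Let $0\le p<1$. Applying \eqref{rs} with $\alpha=\beta=-p/2$, $D=A^\dagger$ and $C=B^\dagger$, we see that $\int|\det[1+rL]|^{-p}=R(r^2)$ stays bounded as $r\uparrow1$. By Fatou's lemma $|\det[1+L]|^{-p}$ is integrable. So is $|\det[1+M]|^{-p}$, because $M^\dagger$ has the same form as $L$.

We return to the given exponents and matrices. If $D=A^\dagger$ and $C=B^\dagger$, then $M=L^\dagger$, and the integrand of $Z(1,1)$ is bounded by a constant times the integrable function $|\det[1+L]|^{\Re(\alpha+\beta)}$. If instead $\Re\alpha,\Re\beta>-1$, then $p:=\max(0,-\Re\alpha)+\max(0,-\Re\beta)<1$, and the integrand is bounded by a constant times $|\det[1+L]|^{-p}+|\det[1+M]|^{-p}$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{AAW} G. Akemann, N. Ayg\"un and T. R. W\"urfel, \emph{Generalised unitary group integrals of Ingham-Siegel and Fisher-Hartwig type}, arXiv:2305.19852.

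\bibitem{And} G. W. Anderson, \emph{A short proof of Selberg's generalized beta formula}, Forum Math. {\bf 3} (1991) 415--417.

\bibitem{An} C. Andr\'eief, \emph{Note sur une relation entre les int\'egrales d\'efinies des produits des fonctions}, M\'em. Soc. Sci. Phys. Nat. Bordeaux (3) {\bf 2} (1886) 1--14.

\bibitem{Bal} A. B. Balantekin, \emph{Character expansions, Itzykson-Zuber integrals, and the QCD partition function}, Phys. Rev. D {\bf 62} (2000) 085017.

\bibitem{Bar} Yu. Baryshnikov, \emph{GUEs and queues}, Probab. Theory Relat. Fields {\bf 119} (2001) 256--274.

\bibitem{BE} M. Berg\`ere and B. Eynard, \emph{Some properties of angular integrals}, arXiv:0805.4482.

\bibitem{DL} P. Desrosiers and D.-Z. Liu, \emph{Asymptotics for products of characteristic polynomials in classical $\beta$-ensembles}, arXiv:1112.1119.

\bibitem{Far} J. Faraut, \emph{Rayleigh theorem, projection of orbital measures and spline functions}, Adv. Pure Appl. Math. {\bf 6} (2015) 261--283.

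\bibitem{FZ} P. J. Forrester and J. Zhang, \emph{Co-rank 1 projections and the randomised Horn problem}, arXiv:1905.05314.

\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, \emph{On absolute moments of characteristic polynomials of a certain class of complex random matrices}, Commun. Math. Phys. {\bf 273} (2007) 561--599.

\bibitem{GR} K. I. Gross and D. St. P. Richards, \emph{Total positivity, spherical series, and hypergeometric functions of matrix argument}, J. Approx. Theory {\bf 59} (1989) 224--246.

\bibitem{Khatri} C. G. Khatri, \emph{On the moments of traces of two matrices in three situations for complex multivariate normal populations}, Sankhy\=a A {\bf 32} (1970) 65--80.

\bibitem{KKS} M. Kieburg, A. B. J. Kuijlaars and D. Stivigny, \emph{Singular value statistics of matrix products with truncated unitary matrices}, arXiv:1501.03910.

\bibitem{KLZF} M. Kieburg, S.-H. Li, J. Zhang and P. J. Forrester, \emph{Cyclic P\'olya ensembles on the unitary matrices and their spectral statistics}, arXiv:2012.11993.

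\bibitem{Orlov} A. Yu. Orlov, \emph{New solvable matrix integrals}, arXiv:nlin/0209063.

\bibitem{SW} B. Schlittgen and T. Wettig, \emph{Generalizations of some integrals over the unitary group}, J. Phys. A {\bf 36} (2003) 3195--3201.

\bibitem{Sha} S. L. Shatashvili, \emph{Correlation functions in the Itzykson-Zuber model}, Commun. Math. Phys. {\bf 154} (1993) 421--432.

\bibitem{Weyl} H. Weyl, \emph{The Classical Groups}, Princeton University Press, 1939.

\end{thebibliography}
\end{document}
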